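# Optimal Convergence Rates of Time-Invariant Linear Regulators for Periodic Signals under Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson sampler has no Nyquist frequency, so a regulator driven by it may be asked to handle all harmonics of a periodic signal at once. This paper determines how fast a linear time-invariant hybrid regulator, of any dimension and started from rest, can do so. The plant is known, linear, stabilizable and nonresonant at the harmonics, and it admits a mean exponentially stable constant-gain observer at the given sampling rate. For every square-summable rate satisfying a doubling condition, we give a necessary and sufficient condition for the root-mean-square (RMS) error over the $n$-th period to decay at that rate on a given smoothness class. The optimal rate is $n^{-2s/(2s+1)}$ for Sobolev signals of order $s>1/2$, and $1/(n\sqrt{\log n})$ for analytic signals. The obstruction extends to all stationary linear regulators and all stationary sampling processes of finite intensity: if every harmonic is tracked, the RMS errors for a constant reference are not summable. For stable plants under Poisson sampling, gains scheduled in time remove the obstruction and give the Sobolev rate $n^{-s}$.

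## 1. Introduction

### 1.1. Background

Basu, Ferrante and Fiacchini [1] studied the output regulation problem (ORP) when the error is measured only at the points of a Poisson process. Their regulator combines an internal model [2] with a hybrid observer. Its flow and jump matrices are constant, and under an LMI condition the error decays exponentially in mean square. No Nyquist-type condition on the exosystem frequencies appears, which reflects the absence of aliasing in Poisson sampling [3]. This suggests replacing their finite exosystem by the generator of *all* signals of a given period. Can a regulator of the same kind, receiving a few samples per period, then regulate the continuous-time error, and how fast?

With continuous measurements, this is the subject of repetitive control. The exact repetitive controller cannot exponentially stabilize a strictly proper plant [4], and nonuniform convergence rates for smooth signals are obtained in [5]. Discrete-time repetitive controllers with intermittent measurements are studied in [6]. These works do not give a limit on the rate that is caused by sampling.

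The closest quantitative results concern stochastic gradient descent (SGD) for learning a function from exact values at independent random points, with no plant in the loop. Berthier, Bach and Gaillard [7] analyzed constant-step SGD with power-law kernels. For a target of Sobolev order $s$ on the circle, the best such kernel gives the squared-error exponent $4s/(2s+1)$, up to an arbitrarily small loss. Varre, Pillaud-Vivien and Flammarion [8] proved the corresponding upper bounds for the last iterate. Yarotsky [9] showed that infinite memory can accelerate stationary SGD with a given kernel, and found the best exponent within a family of such methods. The lower bounds in these works apply to the particular algorithms studied. They leave open whether another time-invariant linear scheme is faster.

### 1.2. Contributions

Theorem 1 bounds the number of harmonics learned by time $n$ in terms of the accumulated RMS error of the step response. It applies to regulators with arbitrary state space and arbitrary linear reset. A second form covers time-stamp-dependent gains and general stationary sampling.

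Theorem 2 shows that this bound is sharp for time-invariant hybrid regulators under Poisson sampling. Under Assumptions 1 and 2 below, it characterizes the achievable square-summable doubling rates on every smoothness class of Section 2. The plant may be multivariable, unstable and non-minimum phase.

In particular, the exponent found in [7] for one algorithm is the limit for all linear time-invariant hybrid regulators, and it is attained without any loss. We also obtain the exact orders for Gevrey and analytic signals. Proposition 1 shows, for stable plants, that the limitation is due to time invariance.

Section 2 formulates the problem and Section 3 constructs the regulator. Section 4 proves the main results. Examples and conclusions follow in Sections 5 and 6.

### 1.3. Notations

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $I_n=[n,n+1)$. For a possibly random signal,
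$$[f]_n=\Big(\int_{I_n}\mathbb E|f(t)|^2dt\Big)^{1/2}.$$
Convolution on $[0,\infty)$ is denoted by $*$, so that $(h*d\mu)(t)=\int_{(0,t)}h(t-\tau)\,d\mu(\tau)$. For 1-periodic functions, $\circledast$ is circular convolution, $\|f\|$ is the $L^2(0,1)$ norm and $f_k$ is the $k$-th Fourier coefficient.

A *stable filter* is a finite combination of nonnegative integer delays, plus a convolution with a kernel bounded by $ce^{-\beta t}$, $\beta>0$. Filters start from rest. Signals are left-continuous at jumps. The constant $c$ may change from line to line and never depends on time, on the exogenous signal or on the initial state.

## 2. Problem Formulation

Consider the finite-dimensional plant
$$\dot x=Ax+Bu+Ew_d,\qquad e=Cx-y_w,\qquad x(0)=x_0. \tag{1}$$
The disturbance and the reference form a 1-periodic signal $w=\operatorname{col}(w_d,y_w)$. Other periods are covered by rescaling time. Smoothness is measured by
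$$\|w\|_a^2=\sum_{k\in\mathbb Z}\frac{|w_k|^2}{a(|k|)^2},$$
where $a:[0,\infty)\to(0,1]$ is nonincreasing, $a(0)=1$ and $\sum_{k\ge0}a(k)^2<\infty$. Signals of finite norm are continuous.

The error is measured at a random set of instants $\mathcal T=\{t_j\}\subset\mathbb R$. Unless stated otherwise, $\mathcal T$ is a Poisson process of intensity $\lambda>0$ with counting measure $dN$.

A *hybrid regulator* has a state $\xi$ in an arbitrary real vector space. It starts from $\xi(0)=0$, flows according to a semigroup of linear maps $U(t)$, and obeys
$$\xi^+=\mathsf J\xi+\mathsf Le\quad\text{at }t=t_j>0,\qquad u=\mathsf K\xi, \tag{2}$$
with constant linear maps $\mathsf J,\mathsf L,\mathsf K$. We only require the matrix functions $\mathsf KU(\tau_l)\mathsf J\cdots\mathsf JU(\tau_1)\mathsf L$ to be Borel and locally bounded. The regulator of [1] is a finite-dimensional instance.

For lower bounds we also consider *stationary linear regulators*
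$$u(t)=\sum_{0<t_j<t}H(t-t_j,\mathcal T-t_j)\,e(t_j), \tag{3}$$
where $H$ is measurable and locally bounded in its first argument. Their gains may depend on the whole sampling pattern, but not on the time elapsed since switch-on. Hybrid regulators have this form, with $H$ depending only on the sampling instants in $[t_j,t)$.

The construction uses two assumptions.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and there are matrices $L$ and $P>0$ such that
$$A^\top P+PA+\lambda\big((I-LC)^\top P(I-LC)-P\big)<0. \tag{4}$$

**Assumption 2.** The matrix $\begin{bmatrix}A-2\pi ikI&B\\C&0\end{bmatrix}$ has full row rank for every $k\in\mathbb Z$.

Inequality (4) says that an observer with constant jump gain $L$ is mean exponentially stable. If $A$ is Hurwitz, it holds for every $\lambda$ with $L=0$. If $A-L_0C$ is Hurwitz for some $L_0$, it holds for large $\lambda$ with $L=L_0/\lambda$.

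A *rate* is a positive nonincreasing sequence $(\rho_n)_{n\ge0}$, and we write $R_n=\rho_0+\dots+\rho_n$. A rate is *admissible* if $\sum\rho_n^2<\infty$ and $\rho_{\lfloor n/2\rfloor}\le2^\omega\rho_n$ for some $\omega\ge0$ and all $n$. Iterating this doubling condition, and using $n-j\ge\lfloor n/(j+1)\rfloor$ for $0\le j\le n$, gives
$$\rho_{\lfloor n/j\rfloor}\le(2j)^\omega\rho_n,\qquad \rho_{n-j}\le(2j+2)^\omega\rho_n. \tag{5}$$
A regulator *achieves* $\rho$ if
$$[e]_n\le c\,\rho_n\,(\|w\|_a+|x_0|)\quad\text{for all }n,\ w,\ x_0.$$

**Problem 1.** Given $a$ and $\lambda$, determine which admissible rates are achieved by some hybrid regulator.

The answer will be the following condition:
$$\text{there is }b>0\text{ such that }\quad a(bR_n^2)\le b\rho_n\quad\text{for all }n. \tag{6}$$

## 3. Solution Outline of the Repetitive Regulator

We first invert the plant at the harmonics. Choose $F$ such that $A_F=A+BF$ is Hurwitz, and put
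$$T(z)=C(zI-A_F)^{-1}B,\qquad M(z)=I+\lambda C(zI-A_F)^{-1}L.$$
By Assumption 2, $T$ has full row rank on $2\pi i\mathbb Z$. Its Smith–McMillan form therefore gives a real rational right inverse $T^\dagger$ with no pole there. Let $\ell$ be the degree of the polynomial part of $T^\dagger$. For a single-input single-output plant, $\ell$ is the relative degree.

Let $z_1,\dots,z_J$ be the roots with nonnegative real part of the least common denominator of $T^\dagger$, repeated according to multiplicity. Define
$$\Pi(z)=\prod_{j=1}^J\frac{e^{-z}-e^{-z_j}}{1-e^{-z_j}},\qquad Q=\Pi T^\dagger.$$
Then $TQ=\Pi I$, and $\Pi$ is a real combination of integer delays whose coefficients sum to one. Each function $(e^{-z}-e^{-z_j})/(z-z_j)$ is the Laplace transform of a bounded function supported in $[0,1]$. Partial fractions thus give $Q=\sum_{j=0}^{\ell}Q_j\,(d/dt)^j$ with stable filters $Q_j$.

Let $g$ be a smooth scalar kernel vanishing on $[0,1]$, to be selected below. The regulator, started from rest, is
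$$\begin{aligned}
\nu&=e-C\hat x-\hat r,& d\eta&=\hat r\,dt+\lambda^{-1}\nu\,dN,\\
\hat r&=g*d\eta,& d\hat x&=(A\hat x+Bu)\,dt+\lambda L\,d\eta,\\
u&=F\hat x-QM\hat r.
\end{aligned} \tag{7}$$
Here $\hat r$ predicts the residual $r=e-C\hat x$, and $d\eta$ is an unbiased substitute for $r\,dt$. No measurement is differentiated, because $QM\hat r=(QMg)*d\eta$.

Equations (7) can be solved one period at a time. They define a time-invariant map from the impulse train $\nu\,dN$ to $\operatorname{col}(u,C\hat x+\hat r)$, with an impulse response $W$ that is continuous on $[0,\infty)$. To put them in the form (2), let $\xi=\operatorname{col}(\xi_u,\xi_e)$ be a continuous function on $[0,\infty)$, let $U(t)$ be the left shift, and set
$$\xi^+=\xi+W(\cdot)\big(e-\xi_e(0)\big),\qquad u=\xi_u(0).$$

As in the analysis of fading channels [10], we split the sampler into its mean and a signal-dependent noise $d\mu=\nu\,(dN-\lambda\,dt)$. With $A_L=A-\lambda LC$, inequality (4) reads
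$$A_L^\top P+PA_L+\lambda C^\top L^\top PLC<0, \tag{8}$$
so $A_L$ is Hurwitz. Put
$$h_0=Ce^{A_Lt}L,\qquad h_1=\lambda^{-1}gI-g*h_0,\qquad h=h_0+h_1,\qquad h_F=Ce^{A_Ft}L.$$

**Property 1.** There is a deterministic signal $\bar r=f+r_0$, with $f$ periodic, $\|f\|_a\le c\|w\|_a$ and $|r_0(t)|\le ce^{-\beta t}(\|w\|_a+|x_0|)$, such that
$$r=\bar r-h_0*d\mu,\qquad \hat r=g*\bar r+h_1*d\mu,\qquad \nu=(\bar r-g*\bar r)-h*d\mu, \tag{9}$$
$$e=M(1-\Pi)r+\Pi M\nu+h_F*d\mu. \tag{10}$$

*Proof.* Since $\nu=r-\hat r$, we have $d\eta=r\,dt+\lambda^{-1}d\mu$. With $\tilde x=x-\hat x$ and $r=C\tilde x-y_w$, this gives
$$\begin{aligned}
d\tilde x&=(A_L\tilde x+Ew_d+\lambda Ly_w)\,dt-L\,d\mu,\\
d\hat x&=(A_F\hat x-BQM\hat r+\lambda Lr)\,dt+L\,d\mu.
\end{aligned} \tag{11}$$
The first equation gives the formula for $r$, with
$$f_k=C(2\pi ikI-A_L)^{-1}(Ew_d+\lambda Ly_w)_k-(y_w)_k.$$
These resolvents are uniformly bounded, which yields the bounds on $f$ and $r_0$. The rest of (9) follows from $\hat r=g*d\eta$. The second equation gives $e=C\hat x+r=Mr-\Pi M\hat r+h_F*d\mu$, which is (10). ∎

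The kernel $g$ will be the velocity of a path of approximate identities in $L^2(0,1)$. Reaching bandwidth $K$ takes a path of length of order $\sqrt K$, while the speed along the path sets the level of sampling noise. This explains the square in (6).

**Property 2.** Let $\rho$ be admissible and satisfy (6). For each integer $n_0\ge1$ there is a smooth real kernel $g$, vanishing on $[0,n_0]$, such that for every periodic $f$ with $\|f\|_a<\infty$:

1. $[g]_n\le48\sqrt b\,\rho_n$;
2. $[f-g*f]_n\le c\rho_n\|f\|_a$, where $c$ may depend on $n_0$;
3. if $R_n^{2\ell}\rho_n\to0$, then for $0\le j\le\ell$ we have $f^{(j)}\in L^2(0,1)$, $[g^{(j)}]_n\to0$ and $[(g*f)^{(j)}-f^{(j)}]_n\to0$.

*Proof.* Since $\rho_n\to0$ and $a>0$, condition (6) forces $R_n\to\infty$. For $R\ge0$, let $V^R$ be the real trigonometric polynomial with coefficients
$$V^R_k=\min\Big\{1,\Big(\frac{R}{\sqrt{1+|k|}}-1\Big)_+\Big\}.$$
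They vanish for $1+|k|\ge R^2$ and equal one for $1+|k|\le R^2/4$. For almost every $R$, at most $2R^2$ of them have a nonzero derivative in $R$, and each such derivative has square at most $4/R^2$. Hence $\|V^R-V^{R'}\|\le3|R-R'|$.

Let $V_{(n)}$ be $V^R$ at $R=8\sqrt b\,(R_n-R_{n_0})_+$, and put $\Delta_n=V_{(n+1)}-V_{(n)}$. Then $\Delta_n=0$ for $n<n_0$, and $\|\Delta_n\|\le24\sqrt b\,\rho_{n+1}$. For large $n$, the coefficients of $V_{(n)}$ equal one on $|k|\le bR_n^2$, so
$$\|f-V_{(n)}\circledast f\|\le a(bR_n^2)\|f\|_a\le b\rho_n\|f\|_a. \tag{12}$$

Fix a smooth $\varphi\ge0$, compactly supported in $(0,2)$, with $\sum_{n\in\mathbb Z}\varphi(t-n)=1$. Define
$$g(t)=\sum_{m\ge0}\varphi(t-m)\Delta_m(t).$$
Only the terms $m=n-1,n$ meet $I_n$, which proves item 1.

Let $t\in I_n$ with $n\ge1$. Each term with $m\le n-2$ is supported in $(0,t)$. By periodicity and the partition of unity, it contributes exactly $(\Delta_m\circledast f)(t)$ to $(g*f)(t)$. These contributions sum to $(V_{(n-1)}\circledast f)(t)$. Each of the two remaining terms contributes at most $\|\Delta_m\|\|f\|$ in norm. Item 2 follows from (5) and (12), with finitely many $n$ absorbed in $c$.

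For item 3, if $bR_n^2\le k\le bR_{n+1}^2$, then $k^\ell a(k)\le(4bR_n^2)^\ell b\rho_n$. This is bounded, so $f^{(\ell)}\in L^2(0,1)$. The degree of $\Delta_m$ is at most $64bR_{m+1}^2$. Hence the derivatives of $\varphi(\cdot-m)\Delta_m$ up to order $\ell$ have $L^2$ norm at most $cR_m^{2\ell}\rho_m$, which tends to zero. This controls $g^{(j)}$ and the derivatives of the two remaining terms above. Finally, $V_{(n-1)}\circledast f^{(j)}\to f^{(j)}$ in $L^2(0,1)$. ∎

## 4. Main Results

We begin with the lower bound, which uses neither Assumption 1 nor Assumption 2. Fix a real unit vector $v$ in the output space. Let $\varepsilon_n(k)$ be the value of $[e]_n$ when
$$x_0=0,\qquad w_d=0,\qquad y_w(t)=e^{2\pi ikt}v.$$
Complex signals are handled by linearity. Write $\varepsilon_n=\varepsilon_n(0)$ for the RMS error of the step response, and
$$\bar\varepsilon_n(K)=\max_{0\le k<K}\varepsilon_n(k).$$

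For general sampling we use two standard facts [11, Ch. 1]. Consider a stationary, simple, almost surely nonempty point process of finite intensity $\lambda$. Let $\sigma_1<\sigma_2<\cdots$ be its positive points, and let $\delta>0$ have the Palm distribution of a gap. Then $\sigma_1$ has density $\lambda\mathbb P[\delta>t]$, and for nonnegative measurable $\Phi$,
$$\mathbb E\sum_{j\ge1}\Phi(\sigma_j,\sigma_{j+1}-\sigma_j)=\lambda\int_0^\infty\mathbb E\,\Phi(t,\delta)\,dt. \tag{13}$$

**Theorem 1.** The following hold for all integers $K\ge1$ and $n\ge0$.

(i) Under Poisson sampling, every hybrid regulator satisfies
$$\sqrt K\,\big(1-\bar\varepsilon_n(K)\big)\le3(1+\lambda)\sum_{m=0}^{n+1}\varepsilon_m. \tag{14}$$

(ii) Under any stationary, simple, almost surely nonempty sampling process of finite intensity $\lambda$, every stationary linear regulator satisfies
$$1-2\bar\varepsilon_n(K)\le17\sqrt{(1+\lambda)\kappa_K}\,\Big(1+\sum_{m=0}^{n+1}\varepsilon_m\Big), \tag{15}$$
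where $\kappa_K=K^{-1}+\mathbb E\min\{K\delta,(K\delta)^{-1}\}$.

*Proof.* We may assume that the errors appearing in the inequalities are finite.

*Reversal of time.* By (3), $Cx(t)=\sum_{0<t_j<t}\Lambda(t,t_j)e(t_j)$, where
$$\Lambda(t,t_j)=\int_{t_j}^tCe^{A(t-\tau)}BH(\tau-t_j,\mathcal T-t_j)\,d\tau.$$
Repeated substitution of $e=Cx-y_w$ gives $Cx(t)=\sum_{0<t_j<t}G(t,t_j)y_w(t_j)$, with
$$G(t,t_j)=-\sum\Lambda(t,t_{j_l})\cdots\Lambda(t_{j_1},t_j).$$
The sum runs over all chains $t_j<t_{j_1}<\dots<t_{j_l}<t$, $l\ge0$. This expression does not involve the switch-on time. It is also unchanged when $t$ and $\mathcal T$ are shifted together.

Let $-\sigma_1>-\sigma_2>\cdots$ be the negative sampling instants, and define
$$G_j=v^\top G(0,-\sigma_j)v,\qquad \zeta_k(t)=1-\sum_{\sigma_j<t}G_je^{-2\pi ik\sigma_j}.$$
By stationarity, for each $t$ the variable $\zeta_k(t)$ has the law of $-e^{-2\pi ikt}v^\top e(t)$ in the experiment with frequency $k$. Hence $[\zeta_k]_n\le\varepsilon_n(k)$. The weights $G_j$ are the same for all $t$ and $k$.

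Put $\delta_j=\sigma_{j+1}-\sigma_j$ and $Z_j=1-G_1-\dots-G_j$, with $Z_0=1$. Then $G_j=Z_{j-1}-Z_j$, and $\zeta_0=Z_j$ on $(\sigma_j,\sigma_{j+1}]$. In particular,
$$\mathbb E\sum_{\sigma_j\in I_m}Z_j^2\min\{\delta_j,1\}\le\varepsilon_m^2+\varepsilon_{m+1}^2. \tag{16}$$

Let $\phi(t)=K^{-1}\sum_{k=0}^{K-1}e^{-2\pi ikt}$, so that $|\phi|\le1$ and $\|\phi\|^2=1/K$. The average of $\zeta_0,\dots,\zeta_{K-1}$ equals $1-Y$, where $Y(t)=\sum_{\sigma_j<t}G_j\phi(\sigma_j)$. Therefore
$$1-\bar\varepsilon_n(K)\le\int_{I_n}\mathbb E|Y(t)|\,dt. \tag{17}$$
We will also use $\mathbb E\sum_{\sigma_j\in I_m}|\phi(\sigma_j)|^2=\lambda/K$.

*Proof of (i).* For a hybrid regulator, $Z_j$ is a function of $\sigma_1,\dots,\sigma_j$. Thus $\zeta_0$ is predictable for the Poisson process $\{\sigma_j\}$, and
$$\mathbb E\sum_{\sigma_j\in I_m}Z_{j-1}^2=\lambda\int_{I_m}\mathbb E\,\zeta_0(t)^2\,dt\le\lambda\varepsilon_m^2.$$
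Moreover, $\delta_j$ is independent of $(\sigma_j,Z_j)$, and
$$\mathbb E\min\{\delta_j,1\}=\frac{1-e^{-\lambda}}{\lambda}\ge\frac1{1+\lambda}.$$
Together with (16) and the triangle inequality, these facts give
$$\Big(\mathbb E\sum_{\sigma_j\in I_m}G_j^2\Big)^{1/2}\le\sqrt{1+\lambda}\,(2\varepsilon_m+\varepsilon_{m+1}).$$
Apply the Cauchy–Schwarz inequality on each $I_m$, $m\le n$. For $t\in I_n$ we obtain
$$\mathbb E|Y(t)|\le3(1+\lambda)K^{-1/2}\sum_{m=0}^{n+1}\varepsilon_m,$$
and (17) yields (14).

*Proof of (ii).* We have $Y(t)=0$ for $t\le\sigma_1$. For $t\in(\sigma_l,\sigma_{l+1}]$, summation by parts gives
$$Y(t)=\phi(\sigma_1)-\zeta_0(t)\phi(\sigma_l)+\sum_{j=1}^{l-1}Z_j\big(\phi(\sigma_{j+1})-\phi(\sigma_j)\big).$$
The density of $\sigma_1$ is nonincreasing and at most $\lambda$, so $\mathbb E|\phi(\sigma_1)|^2\le(1+\lambda)/K$. The second term contributes at most $\varepsilon_n\le\bar\varepsilon_n(K)$ to (17).

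In the sum, first take the indices with $\delta_j\le1$ and $\sigma_j\in I_m$. Parseval's identity gives
$$\delta^{-1}\|\phi(\cdot+\delta)-\phi\|^2\le4\pi^2\min\{K\delta,(K\delta)^{-1}\}.$$
By (13), (16) and the Cauchy–Schwarz inequality with weights $\delta_j$, these indices contribute at most $2\pi\sqrt{\lambda\kappa_K}\,(\varepsilon_m+\varepsilon_{m+1})$.

For gaps with $\delta_j>1$, treat the two endpoints separately. At most one such gap begins in $I_m$, and for it $Z_j^2\le\int_m^{m+2}\zeta_0^2$. At most one ends in $I_m$, in which case $m\ge1$ and $Z_j^2\le\int_{m-1}^{m+1}\zeta_0^2$. By Cauchy–Schwarz, these endpoints contribute at most $\sqrt{\lambda/K}\,(\varepsilon_{m-1}+2\varepsilon_m+\varepsilon_{m+1})$, where $\varepsilon_{-1}=0$.

Summing over $m\le n$ and using $4\pi+4<17$ proves (15). ∎

**Corollary 1.** In the setting of Theorem 1(ii), if $\varepsilon_n(k)\to0$ for every integer $k\ge0$, then $\sum_n\varepsilon_n=\infty$.

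*Proof.* Let $n\to\infty$ in (15), and then $K\to\infty$. By dominated convergence, $\kappa_K\to0$. ∎

For the upper bound we need a version of the "single big jump" estimate for heavy-tailed convolutions [12].

**Lemma 1.** Let $\rho$ be admissible. Let $\mathcal S\subset L^1(0,\infty)$ be the set of nonnegative functions with $\|p\|_{\mathcal S}=\sup_n\rho_n^{-2}\int_{I_n}p<\infty$. Then:

1. $\|p_1*p_2\|_{\mathcal S}\le c\|p_1\|_{\mathcal S}\|p_2\|_{\mathcal S}$;
2. if $p\in\mathcal S$ and $\int p<1$, then $\sum_{j\ge1}p^{*j}\in\mathcal S$;
3. stable filters are bounded for the norm $\sup_n[f]_n/\rho_n$, and they preserve the property $[f]_n\to0$.

*Proof.* If $j$ nonnegative numbers have their sum in $I_n$, one of them is at least $n/j$. Given the others, it ranges over an interval of length at most one. By (5),
$$\int_{I_n}p_1*\dots*p_j\le2(2j)^{2\omega}\rho_n^2\sum_{l=1}^j\|p_l\|_{\mathcal S}\prod_{m\ne l}\int p_m.$$
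This proves items 1 and 2. By Minkowski's inequality, the output $y$ of a stable filter with input $f$ satisfies $[y]_n\le c\sum_{j=0}^ne^{-\beta j}[f]_{n-j}$. Item 3 follows from this bound and (5). ∎

**Theorem 2.** Let the sampling be Poisson.

(i) If a hybrid regulator achieves a rate $\rho$, then (6) holds.

(ii) Conversely, let Assumptions 1 and 2 hold, and let $\rho$ be admissible and satisfy (6). Then the regulator (7), with $g$ from Property 2 and $n_0$ large enough, achieves $\rho$.

(iii) If in (ii) also $R_n^{2\ell}\rho_n\to0$, then $[x-x_\star]_n+[u-u_\star]_n\to0$ for a deterministic periodic pair $(x_\star,u_\star)\in L^2(0,1)$. This pair is zero when $w=0$.

*Proof.* (i) Applying the definition to the real and imaginary parts of $e^{2\pi ikt}v$ gives $\varepsilon_n(k)\le c_0\rho_n/a(k)$ for some $c_0>0$. The right side of (14) is then at most $6(1+\lambda)c_0R_n$. Put
$$b_0=\big(12(1+\lambda)c_0\big)^2,\qquad K=\lfloor b_0R_n^2\rfloor+1.$$
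Now (14) forces $\bar\varepsilon_n(K)\ge1/2$. Hence $a(b_0R_n^2)\le a(K-1)\le2c_0\rho_n$, and (6) holds with $b=\max\{b_0,2c_0\}$.

(ii) By linearity we may assume $\|w\|_a+|x_0|\le1$. On a bounded interval, $\nu(t)$ is a bounded deterministic term plus a combination of its earlier samples with bounded coefficients. It therefore grows at most exponentially in the number of samples, and $\Sigma(t)=\mathbb E[\nu(t)\nu(t)^\top]$ is locally bounded.

Since $\nu$ is predictable, (9) and the isometry for compensated Poisson integrals give
$$\Sigma(t)=\bar\nu(t)\bar\nu(t)^\top+\lambda\int_0^th(\tau)\Sigma(t-\tau)h(\tau)^\top d\tau,\qquad \bar\nu=\bar r-g*\bar r. \tag{18}$$
Scalar renewal relations of this kind underlie [8, 9]. By Properties 1 and 2 and Lemma 1, both $|\bar\nu|^2$ and $|h|^2$ belong to $\mathcal S$, with norms bounded independently of $w$ and $x_0$.

We next make the integral operator in (18) contractive. By (8), for small $\epsilon>0$ the matrix $\Theta=\lambda L^\top PL+\epsilon I$ satisfies $A_L^\top P+PA_L+C^\top\Theta C<0$. Integrating along $e^{A_Lt}L$ gives
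$$\lambda\int_0^\infty h_0^\top\Theta h_0\,dt\le\lambda L^\top PL=\Theta-\epsilon I.$$
Young's inequality and Property 2 give $\int|h_1|^2\le c\sum_{n\ge n_0}\rho_n^2$, with $c$ independent of $n_0$. We may therefore fix $n_0$ such that
$$\lambda\int_0^\infty h^\top\Theta h\,dt\le\theta\Theta\quad\text{for some }\theta<1. \tag{19}$$

Let $p_j$ be the density of the image of the measure $\lambda^j|h(\tau_1)\cdots h(\tau_j)|^2\,d\tau_1\cdots d\tau_j$ under $(\tau_1,\dots,\tau_j)\mapsto\tau_1+\dots+\tau_j$. Then $p_j\le p_1^{*j}$, so $p_j\in\mathcal S$. Applying (19) $j$ times gives
$$\int p_j\le\theta^j\,\frac{\operatorname{tr}\Theta}{\lambda_{\min}(\Theta)}.$$
Fix $j$ with $\int p_j<1$. Iterating (18) $j$ times and taking traces yields
$$\operatorname{tr}\Sigma\le\sum_{l=0}^{j-1}p_1^{*l}*|\bar\nu|^2+p_j*\operatorname{tr}\Sigma.$$
Iterate this inequality in turn. The remainder vanishes because $\Sigma$ is locally bounded and $\int p_j<1$. Lemma 1 then gives $\|\operatorname{tr}\Sigma\|_{\mathcal S}\le c$, that is, $[\nu]_n\le c\rho_n$.

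For any locally bounded kernel $\Gamma$, the isometry gives
$$\mathbb E|\Gamma*d\mu|^2\le\lambda\,|\Gamma|^2*\operatorname{tr}\Sigma. \tag{20}$$
Hence $[\Gamma*d\mu]_n\le c\rho_n$ whenever $\Gamma$ decays exponentially, in particular for $h_0$ and $h_F$. Finally,
$$(1-\Pi)r=(1-\Pi)f+(1-\Pi)(r_0-h_0*d\mu).$$
The first term vanishes for $t>J$, because $f$ is 1-periodic and the coefficients of $\Pi$ sum to one. Equation (10) and Lemma 1 now give $[e]_n\le c\rho_n$.

(iii) The kernels $g$ and $h_1$ are smooth and vanish near zero. For $j\le\ell$, (9) therefore gives
$$\hat r^{(j)}=(g*f)^{(j)}+g^{(j)}*r_0+h_1^{(j)}*d\mu.$$
By Property 2 and Lemma 1, $[g^{(j)}*r_0]_n\to0$ and $[h_1^{(j)}]_n\to0$. Since $\operatorname{tr}\Sigma$ is integrable, (20) and dominated convergence give $[h_1^{(j)}*d\mu]_n\to0$. Thus $[\hat r^{(j)}-f^{(j)}]_n\to0$.

It follows that $QM\hat r=\sum_jQ_jM\hat r^{(j)}$ converges in the same sense to a periodic signal. Also $[r-f]_n\to0$. Both systems in (11) are stable, and their stochastic terms tend to zero by (20). Hence $x=\tilde x+\hat x$ and $u$ converge to periodic signals, which depend linearly on $w$ alone. ∎

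**Corollary 2.** Under Poisson sampling and Assumptions 1 and 2, the following rates $\rho^\star$ are achieved by hybrid regulators, and no hybrid regulator achieves a rate $o(\rho_n^\star)$.

| Signal class | $a(k)$ | $\rho_n^\star$ for large $n$ |
|---|---|---|
| Sobolev, $s>1/2$ | $(1+k)^{-s}$ | $n^{-2s/(2s+1)}$ |
| Gevrey, $\alpha>0$, $0<\gamma<1$ | $e^{-\alpha k^\gamma}$ | $n^{-1}(\log n)^{1/(2\gamma)-1}$ |
| Analytic, $\alpha>0$ | $e^{-\alpha k}$ | $n^{-1}(\log n)^{-1/2}$ |

The conclusion of Theorem 2(iii) holds in the first case if $s>\ell$, and always in the other two.

*Proof.* After a choice of initial terms, these rates are admissible. In the first case $R_n^\star\asymp n^{1/(2s+1)}$. In the others $R_n^\star\asymp(\log n)^{1/(2\gamma)}$, with $\gamma=1$ for analytic signals. Substitution shows that (6) holds for large $b$, and it verifies the last assertion.

Substitution also shows that $a(\epsilon(R_n^\star)^2)\ge\rho_n^\star$ for some $\epsilon>0$ and all large $n$. Suppose that a rate $\rho_n=o(\rho_n^\star)$ were achieved. Then $R_n=o(R_n^\star)$, and (6) would give, for large $n$,
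$$b\rho_n\ge a(bR_n^2)\ge a(\epsilon(R_n^\star)^2)\ge\rho_n^\star,$$
a contradiction. ∎

**Remark 1.** Time stamps do not improve the Sobolev exponent. For Poisson sampling, $\kappa_K=O(K^{-1}\log K)$. Suppose that a stationary linear regulator achieves $(n+1)^{-q}$ with $0<q<1$. Taking $K$ to be a small multiple of $n^{q/s}$ in (15) gives $q/(2s)\le1-q$, that is, $q\le2s/(2s+1)$.

If instead the sampling process has $\mathbb E[1/\delta]<\infty$, then $\kappa_K=O(1/K)$. The proof of Theorem 2(i), with (15) in place of (14), then shows that (6) is necessary for every stationary linear regulator. This includes periodic sampling with a uniformly random phase and any sampling period.

We finally show that time invariance is responsible for the slow rates. Random samples are known to recover Sobolev functions at the optimal order [13]. We use an estimator of growing bandwidth, in the spirit of sieve SGD [14].

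**Proposition 1.** Let $A$ be Hurwitz, let Assumption 2 hold, and let $a(k)=(1+k)^{-s}$ with $s>1/2$. Under Poisson sampling of any intensity, a causal linear regulator with deterministically scheduled gains achieves $(n+1)^{-s}$.

*Proof.* Assume $\|w\|_a+|x_0|\le1$. Take $F=0$, $L=0$ and $\dot{\hat x}=A\hat x+Bu$. Then $r=e-C\hat x=f+r_0$ is deterministic and is known at the sampling instants.

Let $K_n=\lfloor\lambda n/(8s)\rfloor$ and $\alpha_n=\lambda/(\lambda+2K_n+1)$. Let $D_n$ be the Dirichlet kernel of degree $K_n$, and let $\mathcal P_n$ be the associated projection. Starting from $\psi_0=0$, define trigonometric polynomials by
$$\psi_{n+1}=\psi_n+\frac{\alpha_n}{\lambda}\sum_{t_j\in I_n}D_n(\cdot-t_j)\big(r(t_j)-\psi_n(t_j)\big).$$
Let $\chi$ be the periodic extension of $(r-\psi_n)|_{I_n}$. Given the past, the increment has mean $\alpha_n\mathcal P_n\chi$ and variance $\alpha_n(1-\alpha_n)\|\chi\|^2$ in $L^2(0,1)$. The conditional expectation of $\|f-\psi_{n+1}\|^2$ is therefore at most
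$$\|f-\psi_n\|^2-\alpha_n\|\mathcal P_n(f-\psi_n)\|^2+\alpha_n\|\chi-\mathcal P_n(f-\psi_n)\|^2.$$
Since $\mathcal P_n\psi_n=\psi_n$, the numbers $y_n=\mathbb E\|f-\psi_n\|^2$ satisfy, for $n\ge1$,
$$y_{n+1}\le(1-\alpha_n)y_n+\alpha_n\big(3\|f-\mathcal P_nf\|^2+2[r_0]_n^2\big)\le(1-\alpha_n)y_n+c\alpha_nn^{-2s}.$$
As $n\alpha_n\to4s>2s$, induction gives $y_n\le c(n+1)^{-2s}$.

Put $\hat r(t)=\sum_n\varphi(t-n)\psi_n(t)$ and $u=-Q\hat r$. This is causal, because $\psi_n$ is known at time $n$. The error is $e=(1-\Pi)r+\Pi(r-\hat r)$, and so $[e]_n\le c(n+1)^{-s}$. ∎

## 5. Illustrative Examples

*Example 1.* Take the unstable servomotor of [1] with the sampling rate used there:
$$A=\begin{bmatrix}-2&1\\0&0.8\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0.1&0\end{bmatrix},\qquad\lambda=2.$$
Choose $L=\operatorname{col}(10,28)$. In the basis formed by $L$ and $\operatorname{col}(10,0)$, we have $A=\operatorname{diag}(0.8,-2)$ and $C=\begin{bmatrix}1&1\end{bmatrix}$. With $P=I$ in this basis, the left side of (4) is $\operatorname{diag}(-0.4,-2)$. The plant is controllable and has no finite zeros, so both assumptions hold, with $\Pi=1$ and $\ell=2$.

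With $F=\begin{bmatrix}0&-1.8\end{bmatrix}$ in the original coordinates, the control law in (7) becomes
$$u=-1.8\,\hat x_2-10\,(\ddot g+5\dot g+9.6\,g)*d\eta.$$
For 1-periodic references and disturbances of Sobolev order 3, the RMS error is $O(n^{-6/7})$, and the state and input converge to their periodic steady state. This uses two samples per period on average. No hybrid regulator achieves $o(n^{-6/7})$ on this class, however large $\lambda$ is made.

*Example 2.* Theorem 1 also constrains finite exosystems such as those of [1]. Suppose that a hybrid regulator tracks the harmonics $0,\dots,K-1$ in mean square. Letting $n\to\infty$ in (14) gives
$$\sum_{n\ge0}\varepsilon_n\ge\frac{\sqrt K}{3(1+\lambda)}.$$
The accumulated step error must therefore grow with the number of modelled harmonics, even when the reference contains none of the nonzero ones.

## 6. Conclusions

Under Assumptions 1 and 2, a linear time-invariant hybrid regulator driven by Poisson samples can regulate all harmonics of a periodic signal. The admissible rates it can achieve are exactly those satisfying $a(bR_n^2)\le b\rho_n$ for some $b$. Stationary linear regulation of all harmonics always leaves a nonsummable RMS step error. For stable plants under Poisson sampling, scheduling the gains removes this limitation.

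The construction uses an exact plant model, noiseless samples and an infinite-dimensional regulator started from rest. We have not shown that its rates persist under plant perturbations. Matching upper bounds for sampling processes other than the Poisson process also remain open.

## References

[1] H. Basu, F. Ferrante, M. Fiacchini, Output regulation of stochastic sampled-data systems with post-processing internal model, *European Journal of Control* (2023) 100866. arXiv:2306.15317.

[2] B. A. Francis, W. M. Wonham, The internal model principle of control theory, *Automatica* 12 (1976).

[3] H. S. Shapiro, R. A. Silverman, Alias-free sampling of random noise, *Journal of the Society for Industrial and Applied Mathematics* 8 (1960).

[4] S. Hara, Y. Yamamoto, T. Omata, M. Nakano, Repetitive control system: a new type servo system for periodic exogenous signals, *IEEE Transactions on Automatic Control* 33 (1988).

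[5] L. Paunonen, Robust controllers for regular linear systems with infinite-dimensional exosystems, *SIAM Journal on Control and Optimization* 55 (2017). arXiv:1604.01501.

[6] J. Kon, N. Strijbosch, S. Koekebakker, T. Oomen, Intermittent sampling in repetitive control: exploiting time-varying measurements, 2021. arXiv:2111.13008.

[7] R. Berthier, F. Bach, P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, *NeurIPS*, 2020. arXiv:2006.08212.

[8] A. Varre, L. Pillaud-Vivien, N. Flammarion, Last iterate convergence of SGD for least-squares in the interpolation regime, *NeurIPS*, 2021. arXiv:2102.03183.

[9] D. Yarotsky, Corner gradient descent, 2025. arXiv:2504.12519.

[10] N. Elia, Remote stabilization over fading channels, *Systems & Control Letters* 54 (2005).

[11] F. Baccelli, P. Brémaud, *Elements of Queueing Theory*, 2nd ed., Springer, 2003.

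[12] S. Foss, D. Korshunov, S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*, Springer, 2011.

[13] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, *IMA Journal of Numerical Analysis* 44 (2024).

[14] T. Zhang, N. Simon, A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, *Annals of Statistics* 50 (2022).
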